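\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Crev}{C_{\operatorname{rev}}}
\newcommand{\Esq}{E_{\operatorname{sq}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{\textbf{The cost of reversing the direction of a quantum channel}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many uses of a quantum channel from Alice to Bob are
needed, asymptotically, to simulate one use of the same channel from Bob to
Alice when two-way classical communication is free. Squashed entanglement and
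the other standard entanglement measures are symmetric in the two parties, so
they cannot show that more than one use is needed. We introduce an asymmetric
measure and prove a single-letter lower bound on its many-copy value. For the
pure-loss bosonic channel of transmissivity $\eta$, we find that the reversal
cost exceeds one for every $0<\eta<1$ and equals $(1+o(1))\ln(1/\eta)$ as
$\eta\to0$. At high loss, distilling Bell pairs and then teleporting is
therefore optimal to leading order. The same method gives open sets of
two-qubit states that local operations and classical communication can
convert into their swapped versions only at an arbitrarily small rate. This
proves the 2005 conjecture of Horodecki, Horodecki, and Horodecki that
entanglement can be asymmetric in the limit of many copies.
\end{abstract}

\section{Introduction}

Teleportation shows that a noiseless quantum channel has no preferred
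direction once classical communication is free \cite{BBC93}. Alice sends Bob
half of a Bell pair, and Bob uses the pair to send a qubit to Alice. One
forward use of the channel thus buys one backward use.

The known limits on noisy channels assisted by local operations and classical
communication (LOCC) are also blind to direction. Takeoka, Guha, and Wilde
\cite{TGW14} extended the squashed entanglement \cite{CW04} to channels and
proved that $\Esq(\mathcal N)$ bounds the two-way assisted quantum capacity
$Q_2(\mathcal N)$. They observed that a forward channel $\mathcal N$ and a
backward channel $\mathcal M$ together obey the bound
$\Esq(\mathcal N)+\Esq(\mathcal M)$, just as two forward channels do. For
their main example, the pure-loss bosonic channel $\mathcal L_\eta$, the
capacity \cite{GPLS09,PLOB17}, the squashed entanglement \cite{TGW14,DP19},
and the entanglement cost \cite{W18} are now known:
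\begin{equation}
Q_2=\ln\frac1{1-\eta},\qquad \Esq=\ln\frac{1+\eta}{1-\eta},\qquad
E_C=g\Big(\frac{\eta}{1-\eta}\Big), \label{eq:known}
\end{equation}
where $g(v)\equiv(v+1)\ln(v+1)-v\ln v$. (All logarithms here are natural.)
Recently, Pirandola \cite{P26} and Falco \textit{et al}.~\cite{FMGL26}
determined the capacity when the mean input photon number, averaged over uses
and over all branches of the protocol, is at most $N$:
\begin{equation}
Q_2(\mathcal L_\eta,N)=g(N)-g((1-\eta)N). \label{eq:finite-energy}
\end{equation}

These results leave open whether a forward channel and its backward copy are
interchangeable resources. Suppose that Bob is handed $m$ input systems, that
the parties interleave LOCC with $n$ uses of $\mathcal N$ from Alice to Bob,
and that Alice finally outputs $m$ systems. We define the \emph{reversal cost}
$\Crev(\mathcal N)$ as the infimum of $\liminf n/m$ over sequences of such
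protocols whose diamond distance from $\mathcal N^{\otimes m}$, directed from
Bob to Alice, tends to zero. This quantity does not appear to have been
studied.

There is an older question of the same kind for states. Let $\bar\rho$ be the
state $\rho_{AB}$ with Alice's and Bob's systems exchanged. Let $\Crev(\rho)$
be the least asymptotic ratio $n/m$ at which LOCC converts $\rho^{\otimes n}$
into $\bar\rho^{\otimes m}$ with vanishing trace distance. Horodecki,
Horodecki, and Horodecki \cite{HHH05} proved that a single copy of an entangled
two-qubit state with unequal local spectra cannot be swapped exactly (see
also \cite{II14}). For many copies of an entangled state they showed that
\begin{equation}
1\leq\Crev(\rho)\leq E_C(\rho)/E_D(\rho), \label{eq:HHH}
\end{equation}
where $E_D$ is the distillable entanglement, and they conjectured that
$\Crev(\rho)>1$ for some state. We know of no earlier proof of this
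conjecture. An entanglement measure can improve the lower bound in
(\ref{eq:HHH}) only if it is asymmetric and its asymmetry survives both
regularization and small errors.

\section{Summary of results}

Our results are as follows.

\begin{enumerate}
\item We define a \emph{directed entanglement} $E_\lambda$, which charges both
for distillable entanglement and for the entropy in Bob's laboratory. A
superadditivity inequality (Theorem~\ref{thm:superadd}) bounds its value on
many correlated pairs from below by a sum of single-letter terms.

\item This gives a single-letter converse for LOCC protocols that consume
either states or adaptive uses of a channel (Theorem~\ref{thm:converse}). The
converse depends only on the marginals of the individual output pairs.

\item Consider $\sqrt{1-p}\ket{00}+\sqrt p\ket{11}$ with Alice's qubit flipped
with a fixed probability $q\in(0,1/2)$. Its reversal cost is
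$\Theta(\ln(1/p))$ as $p\to0$ (Theorem~\ref{thm:qubit}). The conjecture of
\cite{HHH05} therefore holds already for two qubits, with an unbounded gap,
and on open sets of states.

\item For the pure-loss channel, $\Crev(\mathcal L_\eta)>1$ for every
$\eta\in(0,1)$, and as $\eta\to0$,
\begin{equation}
\ln\frac1\eta-3\ln\ln\frac1\eta-O(1)\leq\Crev(\mathcal L_\eta)\leq
\ln\frac1\eta+1+o(1) \label{eq:law}
\end{equation}
(Theorem~\ref{thm:loss}). To leading order, one backward use of a long fiber
costs one forward use for each attenuation length of the fiber.

\item The same lower bounds apply to simulating the quantum-limited amplifier
of gain $1/\eta$ by $\mathcal L_\eta$ in the \emph{same} direction, although
the two channels share all three values in (\ref{eq:known}). The bounds on
reversal are also stable under weak thermal noise
(Corollary~\ref{cor:gaussian}).
\end{enumerate}

\section{Properties of the directed entanglement}

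Hilbert spaces are separable throughout. A protocol has finitely many rounds
and countable message alphabets, and it uses no entanglement beyond the stated
resource. Two states are $\varepsilon$-close if
$\frac12\Vert\rho-\sigma\Vert_1\leq\varepsilon$.

\begin{definition}
For $\lambda\in(0,1]$, the directed entanglement of $\rho_{AB}$ is
\begin{equation}
E_\lambda(A;B)_\rho\equiv\inf\big[(1-\lambda)E_D(AW;BB'W)+\lambda
H(BB'|W)\big], \label{eq:def}
\end{equation}
where the infimum is over extensions $\rho_{ABB'W}$ of $\rho_{AB}$ with $W$
classical. In the first term, each party holds a copy of $W$.
\end{definition}

\begin{remark}
In finite dimensions, (\ref{eq:def}) reduces to $E_D$ at $\lambda=0$ and to the
entanglement of formation $E_F$ at $\lambda=1$. Both endpoints are symmetric.
Asymmetry arises between them because one extension must serve for both
terms. The system $B'$ plays a role similar to that of the ancilla in the
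entanglement of purification \cite{THLD02}.
\end{remark}

We say that a protocol is in \emph{recorded form} if every message is appended
to $W$ and Bob retains in $B'$ the Stinespring environment of each of his
operations. Every protocol can be run in this form without changing its
output.

\begin{lemma}
\label{lem:monotone}LOCC in recorded form does not increase $H(BB'|W)$.
Consequently, $E_\lambda$ is monotone under LOCC.
\end{lemma}

\begin{proof}
Fix a value of $W$. An instrument of Alice decomposes the state of $BB'$ into
an ensemble, whose average entropy is no larger by concavity. For an
instrument of Bob, let $K$ purify $BB'$. Each outcome has one Kraus operator,
so that $H(BB')=H(K)$ both beforehand and after each outcome. Concavity now
applies to $K$. Finally, the recorded protocol is itself LOCC across the cut
$AW;BB'W$, and it maps an extension of the input to an extension of the
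output. Hence neither term in (\ref{eq:def}) increases.
\end{proof}

\subsection{Superadditivity inequality}

Let $A$ be finite-dimensional, and fix a measurement on $B$ whose outcome $Z$
takes finitely many values. Define
\begin{equation}
G_\lambda(\sigma_{AB})\equiv\inf\big[(1-\lambda)H(A|KW)+\lambda
I(Z;AK|W)\big], \label{eq:G}
\end{equation}
where the infimum is over extensions $\sigma_{ABKW}$ with $W$ classical.

We recall the continuity bound of \cite{AF04,W16}: if two states on $XY$ are
$t$-close and $X$ is finite-dimensional, then their values of $H(X|Y)$ differ
by at most
\begin{equation}
2t\ln|X|+g(t), \label{eq:AFW}
\end{equation}
whatever the dimension of $Y$. Since $I(Z;AK|W)=H(Z|W)-H(Z|AKW)$, the bound
applies to every term in (\ref{eq:G}). By truncation, we may thus restrict the
infimum to finite-dimensional $K$ and finite $W$. The function $G_\lambda$ is
also continuous. Indeed, if two states are $\varepsilon$-close, then Uhlmann's
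theorem, followed by dephasing of $W$, matches each extension of one with a
$\sqrt{2\varepsilon}$-close extension of the other.

\begin{theorem}
\label{thm:superadd}For every state $\omega$ on $A_1B_1\cdots A_mB_m$ with
finite-dimensional $A_j$, and any finite measurements on the systems $B_j$,
\[
E_\lambda(A^m;B^m)_\omega\geq\sum_{j=1}^mG_\lambda(\omega_{A_jB_j}).
\]
\end{theorem}

\begin{proof}
Take an extension $\omega_{A^mB^mB'W}$ with $H(B^mB'|W)<\infty$, and let $K$
purify it for each value of $W$. Let $Z_j$ be the outcome of measuring $B_j$,
and set
\[
K_j\equiv KA_1\cdots A_{j-1},\qquad W_j\equiv WZ_1\cdots Z_{j-1}.
\]
For the first term in (\ref{eq:def}), we have
\begin{align*}
E_D(A^mW;B^mB'W)&\geq-H(A^m|B^mB'W)=H(A^m|KW)\\
&=\sum_jH(A_j|K_jW)\geq\sum_jH(A_j|K_jW_j).
\end{align*}
The first inequality is the hashing inequality \cite{DW05}, which extends to
an infinite-dimensional system of Bob by truncation and (\ref{eq:AFW}). The
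two equalities are duality of conditional entropy and the chain rule. The last
inequality is strong subadditivity. For the second term,
\begin{align*}
H(B^mB'|W)&=H(A^mK|W)\geq I(Z^m;A^mK|W)\\
&=\sum_jI(Z_j;A^mK|W_j)\geq\sum_jI(Z_j;A_jK_j|W_j).
\end{align*}
Here we use, in order, purity given $W$, the fact that $Z^m$ is classical, the
chain rule, and data processing. If only $B_1,\ldots,B_{j-1}$ are measured,
the state of $A_jB_jK_jW_j$ is an extension of $\omega_{A_jB_j}$ with $W_j$
classical. Adding the two bounds with weights $1-\lambda$ and $\lambda$
therefore proves the theorem.
\end{proof}

\begin{remark}
At $\lambda=1$, this is the lower bound on entanglement of formation due to
Yang \textit{et al}.~\cite{YHHS05}, with a fixed measurement. What matters for
$\lambda<1$ is that the same auxiliary systems $K_j$ and $W_j$ work in both
chains.
\end{remark}

\subsection{States with a product ensemble}

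Let $\sigma_{ABE}$ purify $\sigma_{AB}$. We say that $\sigma$ has a
\emph{product ensemble} if each outcome $z$ of the measurement on $B$ leaves
$AE$ in a pure product state $\ket{a_z}\ket{e_z}$. For an integer $k\geq1$, let
$\tilde A^k$ be an auxiliary system in the state $\ket{a_z}^{\otimes k}$, and
define
\[
F_k\equiv\inf H(\tilde A^k|W),
\]
where $W$ is the outcome of a finite measurement on $E$.

\begin{lemma}
\label{lem:copies}If $\sigma$ has a product ensemble, then
\begin{equation}
G_\lambda(\sigma)=\inf_{E\to KW}\big[H(A|KW)+\lambda I(Z;K|W)\big],
\label{eq:G-product}
\end{equation}
where the infimum is over instruments on $E$. Moreover,
$G_{1/k}(\sigma)\geq F_k/k$.
\end{lemma}

\begin{proof}
Every extension in (\ref{eq:G}) results from an instrument on $E$. The system
$A$ is pure given $Z$, so that $I(Z;AK|W)=I(Z;K|W)+H(A|KW)$. This gives
(\ref{eq:G-product}). Next,
\[
kH(A|KW)+I(Z;K|W)\geq H(\tilde A^k|KW)+I(\tilde A^k;K|W)=H(\tilde A^k|W)\geq
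F_k.
\]
The first inequality combines two facts. Conditional entropy is subadditive,
and each factor of $\tilde A^k$ has the same joint state with $KW$ as $A$
does. Also, $\tilde A^k$ is prepared from $Z$, so that data processing applies
to the mutual information.
\end{proof}

\section{Lower bound on conversion costs assisted by two-way communication}

The next theorem turns these inequalities into a statement about protocols.

\begin{theorem}
\label{thm:converse}Suppose that an LOCC protocol consumes one of the
following:
\begin{enumerate}
\item[(a)] $n$ copies of a state $\rho_{AB}$. Set $Q=E_D(\rho)$ and
$S=H(B)_\rho$.
\item[(b)] $n$ adaptive uses of a channel from Alice to Bob, possibly with a
bound on the unconditional mean energy of each input. Let $Q$ be its two-way
assisted quantum capacity and $S$ the supremum of its output entropy, both
under that constraint.
\end{enumerate}
If the output is $\omega_{A^mB^m}$ with finite-dimensional $A_j$, then for
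every $\lambda\in(0,1]$ and any finite measurements on the systems $B_j$,
\[
n\big[(1-\lambda)Q+\lambda S\big]\geq\sum_{j=1}^mG_\lambda(\omega_{A_jB_j}).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:superadd}, it suffices to show that the left side is at
least $E_\lambda(A^m;B^m)_\omega$. In case (a), take the trivial extension of
$\rho^{\otimes n}$ and apply Lemma~\ref{lem:monotone}.

In case (b), run the protocol in recorded form, with Bob holding a
purification of his initial local state. His entropy given $W$ starts at zero.
LOCC does not increase it, and by subadditivity each channel use increases it
by at most the entropy of the received system. The final extension thus has
$H(B^mB'|W)\leq nS$. The parties can prepare independent copies of this
extension, at $n$ channel uses each, and then distill from them. This is an
admissible protocol for the channel, so that $E_D(A^mW;B^mB'W)\leq nQ$.
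\end{proof}

Continuity of $G_\lambda$ and the bound $E_D\leq\Esq$ \cite{CW04} now give a
single-letter bound on the reversal cost.

\begin{corollary}
\label{cor:state}For every finite-dimensional entangled state $\rho_{AB}$,
every $\lambda\in(0,1]$, and every finite measurement on Bob's share of
$\bar\rho$,
\begin{equation}
\Crev(\rho)\geq\frac{G_\lambda(\bar\rho)}{(1-\lambda)\Esq(A;B)_\rho+\lambda
H(B)_\rho}. \label{eq:state-bound}
\end{equation}
\end{corollary}

\section{Application to two-qubit states with Pauli noise}

For $p,q\in(0,1/2)$, let $\ket{\phi_p}\equiv\sqrt{1-p}\ket{00}+\sqrt p\ket{11}$
and
\[
\rho_{p,q}\equiv(1-q)\ket{\phi_p}\bra{\phi_p}+qX_A\ket{\phi_p}\bra{\phi_p}X_A,
\]
where $X$ is the bit flip. Reversing this state amounts to moving the noise
from Alice's qubit to Bob's. We write $c\equiv1-2q$ and
$\ell(v)\equiv v\ln\frac{1+v}{1-v}$, and $h_2$ denotes the binary entropy.

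\begin{theorem}
\label{thm:qubit}For every integer $k\geq1$,
\begin{equation}
\Crev(\rho_{p,q})\geq\frac{f_k}{h_2(p)+(k-1)\,p\,\ell(\sqrt c)},\qquad
f_k\equiv h_2\bigg(\frac{1-\sqrt{1-c^2[1-(1-2p)^{2k}]}}2\bigg).
\label{eq:qubit}
\end{equation}
For fixed $q$ and $p\to0$,
\[
\frac{c^2}{\ell(\sqrt c)}-o(1)\leq\frac{\Crev(\rho_{p,q})}{\ln(1/p)}\leq
\frac{c^2}{\ell(c)}+o(1).
\]
For every $M<\infty$, there is a nonempty open set of two-qubit states whose
reversal cost exceeds $M$.
\end{theorem}

\begin{proof}
A purification of $\rho_{p,q}$ is
$2^{-1/2}\sum_\pm\ket\pm_A\ket{a_\pm}_B\ket{e_\pm}_E$, where
\[
\ket{a_\pm}=\sqrt{1-p}\ket0\pm\sqrt p\ket1,\qquad
\ket{e_\pm}=\sqrt{1-q}\ket0\pm\sqrt q\ket1
\]
have overlaps $1-2p$ and $c$, respectively.

We first bound the denominator in (\ref{eq:state-bound}). We have
$H(B)=h_2(p)$. Split the environment by an isometry
$\ket{e_\pm}\mapsto\ket{e'_\pm}_{E'}\ket{e'_\pm}_F$ with
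$\langle e'_+|e'_-\rangle=\sqrt c$, and put $r\equiv(1-\sqrt c)/2$. Then
\[
\Esq(A;B)\leq\tfrac12\big[H(B|E')+H(B|F)\big]=h_2(r+p\sqrt c)-h_2(r)\leq
p\,\ell(\sqrt c).
\]
The first inequality uses the form of squashed entanglement in
\cite[Lemma~4]{TGW14}. The equality holds because an equal mixture of two pure
states with overlap $v\geq0$ has entropy $h_2((1-v)/2)$. The last inequality
is concavity of $h_2$.

In the swapped state, Bob's measurement in the basis $\ket\pm$ gives the
product ensemble $\ket{a_\pm}\ket{e_\pm}$. To bound $F_k$, consider
$2^{-1/2}\sum_\pm\ket{a_\pm}^{\otimes k}_{\tilde A^k}\ket\pm_B\ket{e_\pm}_E$.
Refining a measurement on $E$ to rank one cannot increase $H(\tilde A^k|W)$,
and it decomposes the state of $\tilde A^kB$ into pure states. Hence
$F_k\geq E_F(\tilde A^k;B)$. Up to a local isometry, this state is
$\bar\rho_{p',q}$ with $1-2p'=(1-2p)^k$, whose concurrence is
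$2c\sqrt{p'(1-p')}$. Wootters' formula \cite{W98} gives $E_F=f_k$.
Lemma~\ref{lem:copies} and Corollary~\ref{cor:state} with $\lambda=1/k$ now
yield (\ref{eq:qubit}).

Take $k=\lceil\ln^2(1/p)\rceil$. Then $h_2(p)=o(kp)$ and
$f_k=(1+o(1))c^2kp\ln(1/p)$, which proves the asymptotic lower bound. The upper
bound follows from (\ref{eq:HHH}), because
\[
E_C\leq f_1=(1+o(1))c^2p\ln(1/p),\qquad
E_D\geq h_2(q+pc)-h_2(q)=(1+o(1))p\,\ell(c),
\]
the latter by hashing. Finally, the right side of (\ref{eq:state-bound}) is
continuous in $\rho$ at an entangled state, since $G_\lambda$ and $\Esq$ are
continuous \cite{AF04}. If it exceeds $M$ at $\rho_{p,q}$, then it does so in a
neighborhood.
\end{proof}

For example, $p=10^{-5}$, $q=0.18$, and $k=60$ give $\Crev(\rho_{p,q})>1.9$.

\section{Application to bosonic channels}

\subsection{Pure-loss channel}

Fix $\eta\in(0,1)$. For $\nu\geq0$, define
\[
x\equiv\frac\eta{1-\eta},\qquad S_\nu\equiv g\big(x(\nu+1)\big),\qquad
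Q_{(\nu)}\equiv g\big(\nu+x(\nu+1)\big)-g(\nu).
\]

\begin{theorem}
\label{thm:loss}For every $\eta\in(0,1)$, with no energy constraint on the
forward uses,
\begin{equation}
\sup_{k\in\{1,2,\ldots\},\ \nu\geq0}\frac{g(kx)}{S_\nu+(k-1)Q_{(\nu)}}\leq
\Crev(\mathcal L_\eta)\leq\frac{g(x)}{\ln(1+x)}, \label{eq:loss}
\end{equation}
and $\Crev(\mathcal L_\eta)>1$. As $\eta\to0$, the estimates in (\ref{eq:law})
hold.
\end{theorem}

Theorem~\ref{thm:converse} is of no direct use here, because the output
entropy of $\mathcal L_\eta$ is unbounded. However, Alice can measure part of
the light that would have been lost anyway and remove most of the signal's
amplitude before sending it. The instrument that does so is known from
gain-tuned continuous-variable teleportation \cite{HIKF01}.

\begin{lemma}
\label{lem:tap}Let $\nu\geq0$, $N\equiv\nu+x(\nu+1)$, and
$\eta'\equiv x(\nu+1)/N$. For every $\Delta>0$, one use of $\mathcal L_\eta$
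can be reproduced exactly by a classical message and one use of
$\mathcal L_{\eta'}$. The input to $\mathcal L_{\eta'}$ has mean photon number
at most $(\sqrt N+\Delta)^2$, whatever the original input.
\end{lemma}

\begin{proof}
Put $t\equiv N/(N+1)$, so that $\eta't=\eta$. Let
$\theta_N\equiv(1-t)t^{\hat n}$ be the thermal state, let $D(\alpha)$ be the
displacement operator, and set $M_\alpha\equiv\theta_N^{1/2}D(-\alpha)$. The
identity
$\int D(\alpha)YD(\alpha)^\dag\,d^2\alpha/\pi=\operatorname{Tr}\{Y\}I$ shows
that the $M_\alpha$ form an instrument and that
\begin{equation}
\int M_\alpha\rho M_\alpha^\dag\,\frac{d^2\alpha}\pi=\theta_N
\quad\text{for every state }\rho. \label{eq:thermal}
\end{equation}
For a coherent state $\ket z$, direct calculation gives
\[
D(\sqrt t\alpha)M_\alpha\ket z=\sqrt{1-t}\,
\big\langle\sqrt{1-t}\,\alpha\big|\sqrt{1-t}\,z\big\rangle\,\ket{\sqrt tz}.
\]
These are the Kraus operators of a beamsplitter whose reflected mode is
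heterodyned, so they implement $\mathcal L_t$.

Alice applies the instrument, announces a lattice point $\alpha'$ with
$|\alpha-\alpha'|\leq\Delta$, displaces the mode by $\sqrt t(\alpha-\alpha')$,
and sends it through $\mathcal L_{\eta'}$. Bob displaces the output by
$\sqrt\eta\,\alpha'$. By displacement covariance, the resulting channel is
$\mathcal L_{\eta'}\circ\mathcal L_t=\mathcal L_\eta$. The bound on the photon
number follows from (\ref{eq:thermal}) and Minkowski's inequality.
\end{proof}

We test a reversal protocol as follows. Bob inputs one mode from each of $m$
two-mode squeezed vacuum (TMSV) states of mean photon number $N_S$ per mode,
and he keeps the other modes $B_j$. Let $\sigma_{AB}$ be the ideal output of
one use. Heterodyning $B$ and relabeling the outcome gives the product ensemble
\[
\ket{a_z}\ket{e_z}=\ket{\sqrt\eta z}\ket{\sqrt{1-\eta}z},
\]
where $z$ is a centered circular Gaussian with $\mathbb E|z|^2=N_S$. We define
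$G_\lambda(\sigma)$ by (\ref{eq:G}) with this continuous $Z$,
finite-dimensional $K$, and finite $W$. All terms are finite, and the proof of
Lemma~\ref{lem:copies} applies unchanged. The next two lemmas are proved in
Appendix~\ref{app:gaussian}.

\begin{lemma}
\label{lem:gaussian}Let $y\equiv\eta/(1-\eta+1/N_S)$ and $\beta\equiv y/(1+y)$.
Then
\begin{align}
G_{1/k}(\sigma)&\geq g(ky)/k&&\text{for }k=1,2,\ldots,\label{eq:G1}\\
G_\lambda(\sigma)&\geq\ln(1+y)+\lambda\Big[2+\ln\frac{\beta-\lambda}{2\lambda}
\Big]&&\text{for }0<\lambda<\beta. \label{eq:G2}
\end{align}
\end{lemma}

\begin{lemma}
\label{lem:approx}For every $\delta>0$, there are a channel $\mathcal T$ on $A$
with finite-dimensional output, a finite measurement on $B$, and
$\varepsilon>0$ with the following property. If $\omega_{AB}$ is
$\varepsilon$-close to $\sigma$, then
$G_\lambda(\mathcal T(\omega))\geq G_\lambda(\sigma)-\delta$, where the left
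side uses the finite measurement.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Replace every forward use in a reversal protocol as in Lemma~\ref{lem:tap},
feed in the TMSV states, and let Alice apply $\mathcal T$ to each output. Apply
Theorem~\ref{thm:converse}(b) to $\mathcal L_{\eta'}$ with photon number bound
$(\sqrt N+\Delta)^2$. As $\Delta\to0$, the entropy $S$ tends to
$g(\eta'N)=S_\nu$, and by (\ref{eq:finite-energy}) the capacity $Q$ tends to
$Q_{(\nu)}$. Once the error of the protocol is at most $\varepsilon$,
Lemma~\ref{lem:approx} gives
\begin{equation}
\frac nm\geq\frac{G_\lambda(\sigma)-\delta}{(1-\lambda)Q_{(\nu)}+\lambda S_\nu}.
\label{eq:master}
\end{equation}
Since $\delta$ is arbitrary, the right side with $\delta=0$ is a lower bound on
$\Crev(\mathcal L_\eta)$. Insert (\ref{eq:G1}) and let $N_S\to\infty$, so that
$y\to x$. This proves the lower bound in (\ref{eq:loss}).

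To prove that the cost exceeds one, insert (\ref{eq:G2}) instead. As
$N_S\to\infty$ we have $\beta\to\eta$. For fixed $\eta$ and small $\lambda$,
the limiting bound on the numerator of (\ref{eq:master}) is
\[
\ln(1+x)+\lambda\Big[2+\ln\frac\eta{2\lambda}\Big]+O(\lambda^2).
\]
In the denominator, choose $\nu+1=\eta/(2\lambda)$. The expansion
$g(v)=1+\ln(v+1)-\frac1{2(v+1)}+O(v^{-2})$ gives
\[
Q_{(\nu)}=\ln(1+x)+\lambda+O(\lambda^2),\qquad
S_\nu=1+\ln\frac{x\eta}{2\lambda}+O(\lambda).
\]
Since $x/(1+x)=\eta$, the denominator equals
\[
\ln(1+x)+\lambda\Big[2+\ln\frac\eta{2\lambda}\Big]-\lambda\ln\frac1\eta
+O(\lambda^2).
\]
For small $\lambda>0$, this is strictly less than the numerator.

For the upper bound, use Lemma~\ref{lem:tap} with the parties exchanged and
$\nu=0$, so that $N=x$ and $\eta'=1$. Bob must then transmit $m$ modes
noiselessly. Before his small displacements, their state is
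$\theta_x^{\otimes m}$ for every input, by the $m$-mode form of
(\ref{eq:thermal}). For any $\delta>0$, a typical projector of rank at most
$e^{m(g(x)+\delta)}$ accepts this state with probability tending to one. The
projector has finite rank, so the displacements change it arbitrarily little
in operator norm if $\Delta$ is small enough for the given $m$. Bob projects
and teleports the result. By the gentle measurement lemma, the error vanishes
uniformly over all inputs and reference systems. This recovers the rate $E_C$
in (\ref{eq:known}). The forward channel supplies the required entanglement at
any rate below $Q_2=\ln(1+x)$, which completes the proof of (\ref{eq:loss}).

Finally, let $L\equiv\ln(1/\eta)\to\infty$. The upper bound in (\ref{eq:loss})
is $L+1+o(1)$. In the lower bound, take $\nu=L$ and $k=\lceil L^3\rceil$.
Concavity of $g$ and $g'(\nu)\leq1/\nu$ give $Q_{(\nu)}\leq x(1+1/L)$, while
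$S_\nu=O(xL^2)$. The denominator is therefore at most $kx(1+O(1/L))$. The
numerator is at least $kx\ln\frac1{kx}=kx(L-3\ln L-o(1))$. This proves
(\ref{eq:law}).
\end{proof}

At 20 dB of loss, (\ref{eq:loss}) places the cost between $1.5$ and $5.7$
(take $\nu=1$, $k=14$). At 60 dB, the cost lies between $6.9$ and $14.9$ (take
$\nu=4$, $k=450$).

\begin{remark}
The upper bound holds in diamond norm. The lower bounds require only that, for
each fixed $N_S$, every simulated use be individually accurate on independent
TMSV inputs. The theorem thus holds for every error criterion between these
two. Also, (\ref{eq:law}) does not depend on (\ref{eq:finite-energy}), because
the unconstrained capacity already gives
$Q\leq-\ln(1-\eta')\leq x(1+1/\nu)$.
\end{remark}

\subsection{Amplifier and thermal channels}

Let $\mathcal A_{1/\eta}$ be the quantum-limited amplifier of gain $1/\eta$.
Its values of $Q_2$, $\Esq$, and $E_C$ are those in (\ref{eq:known})
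\cite{PLOB17,DP19,W18}. Let $\mathcal L_{\eta,N_B}$ be the thermal channel
whose environment has mean photon number $N_B$.

\begin{corollary}
\label{cor:gaussian}Let $\eta\in(0,1)$. Each of the following exceeds one and
obeys the lower bound in (\ref{eq:loss}):
\begin{enumerate}
\item[(a)] the asymptotic number of uses of $\mathcal L_\eta$ needed to
simulate one use of $\mathcal A_{1/\eta}$ with LOCC, when both channels go from
Alice to Bob;
\item[(b)] $\liminf_{N_B\to0}\Crev(\mathcal L_{\eta,N_B})$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), let Alice input half of a TMSV of mean photon number $v$. The ideal
output is a centered Gaussian state whose nonzero normally ordered second
moments are, up to conjugation,
\[
\langle\hat a^\dag\hat a\rangle=v,\qquad
\langle\hat b^\dag\hat b\rangle=N_S\equiv\frac{v+1}\eta-1,\qquad
\langle\hat a\hat b\rangle=\sqrt{v(N_S+1)}.
\]
This is the test state $\sigma$ for a backward channel of transmissivity
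$v/N_S$. Its parameter $y=v/(N_S-v+1)$ tends to $x$ as $v\to\infty$. The
derivation of (\ref{eq:master}) does not require the two transmissivities to
agree, so the lower bounds follow as before.

For (b), $\mathcal L_{\eta,N_B}$ is $\mathcal L_\eta$ followed by random
displacements, which the receiver can apply locally. A protocol using the
thermal channel is therefore also a protocol using $\mathcal L_\eta$. For fixed
$N_S$, its ideal output tends to $\sigma$ in trace norm as $N_B\to0$. Hence
(\ref{eq:master}) applies, for any given $\delta$, whenever $N_B$ and the
simulation error are small enough.
\end{proof}

\section{Conclusion}

The direction of a lossy channel matters even when classical communication is
free. A forward fiber can deliver almost all of its distillable entanglement
while adding little entropy to Bob's laboratory. To imitate a backward fiber
with so little entropy on Bob's side, the parties must hold a state whose
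distillable entanglement, at high loss, is almost the full entanglement cost.
This accounts for the factor $\ln(1/\eta)$, and the same mechanism makes
two-qubit entanglement asymmetric by an unbounded factor.

We have not determined $\Crev(\mathcal L_\eta)$ exactly at any fixed
$\eta\in(0,1)$, and we do not know whether a term of order $\ln\ln(1/\eta)$ is
really present. Another open question, raised for states in \cite{HHH05}, is
whether using a channel in both directions can yield more distillable
entanglement than using it twice in one direction. Our measure does not decide
this, since it limits simulation rather than distillation.

\appendix

\section{Directed entanglement bounds for the Gaussian test state}

\label{app:gaussian}To prove Lemma~\ref{lem:gaussian}, we use three published
results, each for one mode and finite mean energy. Differential entropies $h$ of
complex variables are taken with respect to $d^2\zeta/\pi$, and
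$h(\zeta|K)\equiv h(\zeta)-I(\zeta;K)$.

\begin{enumerate}
\item[(i)] The vacuum minimizes the output entropy of a phase-insensitive
Gaussian channel \cite{GHG15}.

\item[(ii)] Let $\xi$ have a density and finite second moment, and let it be
correlated with a system $K$ of finite entropy. If $A$ is prepared in the
coherent state $\ket\xi$, then $e^{H(A|K)}\geq1+e^{h(\xi|K)}$. This is
\cite[Theorem~5]{DPH18} with vacuum input.

\item[(iii)] If $\zeta$ has density $\bra\zeta\tau\ket\zeta$ for a state $\tau$,
then $h(\zeta)\geq1+\ln\big(1+g^{-1}(H(\tau))\big)$ \cite{DP18}.
\end{enumerate}

Put $\zeta\equiv z\sqrt{1-\eta+1/N_S}$, so that $\ket{a_z}=\ket{\sqrt y\zeta}$.
The environment is thermal, with $\sigma_E\propto s^{\hat n}$ and
$s=(1-\eta)/(1-\eta+1/N_S)$, and
\[
s^{\hat n/2}\ket\zeta=e^{-|z|^2/(2N_S)}\ket{e_z}.
\]
Fix an instrument on $E$ and an outcome $w$ of positive probability, with
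Stinespring operator $V:E\to KK'$. Everything below is conditioned on $W=w$. By
Bayes' rule and the last display, the density of $\zeta$ is
$\bra\zeta\tau\ket\zeta$, where
\[
\tau\propto\sigma_E^{1/2}V^\dag V\sigma_E^{1/2}.
\]
This state has finite energy because it is bounded by a multiple of $\sigma_E$.

The system $\tilde A^k$ is isometric to one mode in the state
$\ket{\sqrt{ky}\zeta}$. Its average state is the image of $\tau$ under the
phase-insensitive Gaussian channel that heterodynes and then prepares
$\ket{\sqrt{ky}\zeta}$. By (i), its entropy is at least $g(ky)$. Thus
$F_k\geq g(ky)$, and Lemma~\ref{lem:copies} gives (\ref{eq:G1}).

The average state of $KK'$ is proportional to $V\sigma_EV^\dag$, so it has the
same nonzero spectrum as $\tau$. Hence $I(\zeta;K)\leq H(\tau)$. By (iii), we
can write $h(\zeta)=1+\ln(1+\mu)$ with $\mu\geq0$ and $H(\tau)\leq g(\mu)$. With
$u\equiv1/(1+\mu)$, it follows that
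\begin{equation}
h(\zeta|K)\geq1+\ln(1+\mu)-g(\mu)=\sum_{j\geq1}\frac{u^j}{j(j+1)}\geq\frac u2.
\label{eq:wehrl}
\end{equation}
For $0<\lambda<\beta$, we then have
\begin{align*}
H(A|K)+\lambda I(\zeta;K)
&\geq\ln\big(1+ye^{h(\zeta|K)}\big)+\lambda\big[h(\zeta)-h(\zeta|K)\big]\\
&\geq\ln(1+y)+(\beta-\lambda)h(\zeta|K)+\lambda h(\zeta)\\
&\geq\ln(1+y)+(\beta-\lambda)\frac u2+\lambda(1-\ln u)\\
&\geq\ln(1+y)+\lambda\Big[2+\ln\frac{\beta-\lambda}{2\lambda}\Big].
\end{align*}
The first inequality is (ii) with $\xi=\sqrt y\zeta$. The second bounds the
convex function $v\mapsto\ln(1+ye^v)$ by its tangent at zero. The third is
(\ref{eq:wehrl}). The last minimizes over $u>0$, the minimum being at
$u=2\lambda/(\beta-\lambda)$. Averaging over $w$ and using
(\ref{eq:G-product}) proves (\ref{eq:G2}).

\subsection{Finite-dimensional approximation}

It remains to prove Lemma~\ref{lem:approx}. We call the bracket in (\ref{eq:G})
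the objective. Each estimate below is uniform over extensions.

First choose a complex-valued function $\bar Z$ of $Z$ with finitely many
values and $g(\mathbb E|Z-\bar Z|^2)\leq\delta/2$. This defines the finite
measurement. For every extension of $\sigma$,
\[
I(Z;AK|W)-I(\bar Z;AK|W)\leq I(Z;AKW|\bar Z)\leq I(Z;AE|\bar Z)=H(AE|\bar Z)
\leq\delta/2.
\]
The first two inequalities use the chain rule and data processing. The
remaining steps hold because $AE$ is isometric to one mode in the state
$\ket Z$, whose mean photon number after a displacement by $-\bar Z$ is
$\mathbb E|Z-\bar Z|^2$. So replacing $Z$ by $\bar Z$ lowers the objective by at
most $\delta/2$.

Next, for an integer $d\geq1$, let $\mathcal T$ be the channel with environment
$\hat A$ whose isometry acts on number states as
\[
\ket j\mapsto\ket j_A\ket0_{\hat A}\quad(j<d),\qquad
\ket j\mapsto\ket0_A\ket j_{\hat A}\quad(j\geq d).
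\]
Note that $\mathcal T\circ\mathcal T=\mathcal T$. Since $\sigma_A$ is thermal,
the probability $\gamma$ of at least $d$ photons decays exponentially in $d$,
and $H(\hat A)\to0$. Set $\varepsilon\equiv\sqrt{2\gamma}$. Applying
$\mathcal T$ moves any extension of $\sigma$ by at most $\varepsilon$. It
changes $H(A|KW)$ by at most $H(\hat A)$, and by (\ref{eq:AFW}) it changes
$I(\bar Z;AK|W)$ by at most $2\varepsilon\ln|\bar Z|+g(\varepsilon)$, where
$|\bar Z|$ is the number of values of $\bar Z$. The objective thus changes by
$o(1)$ as $d\to\infty$.

Finally, let $\omega$ be $\varepsilon$-close to $\sigma$, so that
$\mathcal T(\omega)$ is $2\varepsilon$-close to $\sigma$. By Uhlmann's theorem,
every extension of $\mathcal T(\omega)$ is $2\sqrt\varepsilon$-close to an
extension of $\sigma$ with the same $K$ and classical $W$. Apply $\mathcal T$ to
both. The first is unchanged, and now both have $A$ supported on $d$
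dimensions. By (\ref{eq:AFW}), their objectives differ by
$O\big(\sqrt\varepsilon\ln(d|\bar Z|)+g(2\sqrt\varepsilon)\big)$, which is
again $o(1)$. Choosing $d$ so that the two $o(1)$ terms sum to at most
$\delta/2$ proves the lemma.

\end{document}
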